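# Sigmoid recurrent networks simulate Turing machines in real time, and with a constant margin in almost linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a fixed, finite recurrent network with the standard tanh or logistic activation, and no external memory, simulates Turing machines with almost no loss of time. The classical universality theorem for these networks, due to Kilian and Siegelmann, has exponential slowdown. We first show that a network with rational weights simulates any deterministic multi-stack machine step for step, with the answer given by the sign of an output. That output becomes extremely small. We then show that the answer can be given with a constant margin in time $O((T+n^2)^{1+\varepsilon})$, for every $\varepsilon>0$, where $T$ is the running time of the machine and $n$ is the input length. The second construction uses a hierarchy of inexact memories whose errors are repeatable and are cancelled by Newton's method.

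**Keywords:** Turing Completeness, Sigmoid Networks, Neural Stack, Real-Time Simulation, Stability.

## 1. Introduction

A finite automaton with one stack is a pushdown automaton, and with two stacks it is a Turing machine. A recurrent neural network (RNN) imitates the finite control easily, so its computational power depends on how well it can represent a stack.

Stogin, Mali and Giles (2020) obtain a stable stack by attaching an unbounded array of sigmoid cells to the network. Siegelmann and Sontag (1995) keep a whole stack in one neuron, but their activation is exactly linear on an interval. One would like a simulation with all of the following properties.

- The network should be standard: finitely many first-order tanh or logistic neurons, with nothing attached.
- The simulation should be fast: the network should take about as many steps as the machine.
- The answer should be legible: the possible outputs should stay a fixed distance apart, however long the computation runs.

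Can the one-neuron stack simply be moved to a tanh neuron? It cannot. Since $\tanh x=x-x^3/3+\cdots$, the top symbols of the stack corrupt the deeper ones. We can protect $m$ symbols by shrinking the stack to size $2^{-m}$. But a network amplifies by only a constant factor per step, so each read then takes about $m$ steps, and the total time is quadratic at best. A cache does not repair this. A block returned from a fast, imprecise cache carries an error, and the error overwrites everything stored below it.

This paper gives two ways around the difficulty. Theorem 4.1 has the first two properties in their strongest form: one network step per machine step, with rational weights. It stores the stacks in the exponents of the activations and never amplifies them. Theorem 5.1 has all three properties, with running time $O((T+n^2)^{1+\varepsilon})$. It arranges for the cache to make the same error every time it is used. The error is then a fixed holomorphic function of the data, and the network can solve for the value that compensates for it.

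## 2. Related Work

Siegelmann and Sontag (1995) proved real-time universality for the saturated-linear activation, and we use their Cantor encoding of stacks. Efficient simulations for ReLU networks, such as that of Merrill et al. (2026), also rely on exact linear pieces. Chung and Siegelmann (2021) and Stogin et al. (2020) use a growing memory instead. Koiran and Moore (1999) and Graça et al. (2005) simulate Turing machines by analytic maps, using trigonometric functions on unbounded domains.

Kilian and Siegelmann (1996) proved that finite networks with the standard sigmoid are universal. Their proof passes through counter machines, and its exponential slowdown is the best published bound we know of for this model. Our clocks adapt their alarm clocks, which measure time by the growth of a small signal. Under finite precision, saturation or noise, sigmoid networks recognize only regular languages (Weiss et al., 2018; Merrill, 2019; Maass and Orponen, 1998). Our theorems concern the noiseless model.

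Section 4 uses the correspondence between max-plus expressions and subtraction-free rational functions, known as Maslov dequantization (Viro, 2001). That correspondence was recently used to simulate machines by polynomial maps in *Positivity Is Undecidable for Polynomial Maps* (2026). Section 6 uses sample-and-hold circuits, the reciprocal iteration of Schulz (1933), and the grouping of tape cells from the speed-up theorem of Hartmanis and Stearns (1965).

## 3. Vector Representation of a Stack Machine

### 3.1 The machine

**Definition 3.1 (Stack machine).** A stack machine has finitely many states and finitely many stacks, initially empty. At each step it reads one input letter, its state and the tops of its stacks. These determine the next state and one operation on each stack: push, pop or no action. Popping an empty stack has no effect. After the input ends, the machine reads blanks.

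This includes the pushdown automata and tape machines of Stogin et al. (2020). A tape is a pair of stacks, so a multitape Turing machine with running time $T$ is a stack machine with running time $T+O(n)$.

Identify the stack symbols with the odd digits in an even base $\beta$. Encode the stack $d_1d_2\cdots$, top first, by $\sum_l d_l\beta^{-l}$. Fix a set $F$ of states. Let $\bar v_t$ list the number of the state at time $t$, the codes of the stacks, and an output coordinate equal to $1$ on $F$ and $-1$ off $F$.

**Lemma 3.2.** For each letter $a$ there is a map $\Psi_a$, built from rational affine forms by sums, differences and maxima, with the following property. Suppose $v_0=\bar v_0$ and
$$\|v_t-\Psi_{a_t}(v_{t-1})\|_\infty\le e_t,\qquad \sum_{t\ge1}\beta^te_t\le\frac1{3\beta}.$$
Then $\|v_t-\bar v_t\|_\infty\le 1/(3\beta)$ for all $t$.

*Proof.* A stack with top $d$ has its code in $[d/\beta,(d+1)/\beta]$, and the empty stack has code $0$. Each choice of state and tops therefore gives a box in the non-output coordinates. Enlarged by $1/(3\beta)$, these boxes remain disjoint.

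On a box $R$, each coordinate of the transition is an affine form $A_R$: a constant, $(s+d)/\beta$, $\beta s-d$ or $s$. Define that coordinate of $\Psi_a$ as
$$\max_R\big(A_R(v)-C\operatorname{dist}_\infty(v,R)\big).$$
For a large integer $C$, this equals $A_R$ on $R$.

A push divides the error in a stack by $\beta$, and a pop multiplies it by $\beta$. By induction, a stack of height $H\le t$ has error at most $\beta^{-H}\sum_{s\le t}\beta^se_s$. The other coordinates have error at most $e_t$. So $v_t$ stays in the correct box. ∎

### 3.2 The network

**Definition 3.3 (Sigmoid RNN).** A sigmoid RNN is the system
$$h_t=\tanh(Wh_{t-1}+UI_t+b),$$
where $I_t$ is the one-hot encoding of the $t$th input letter. Its output $o_t$ is a linear form in $h_t$.

Since $\tanh x=2/(1+e^{-2x})-1$, an affine change of variables transfers our results to logistic neurons.

A *layer function* is a finite sum $\sum_l c_l\tanh(\langle a_l,z\rangle+b_l)$. Any system $z_t=G(z_{t-1},I_t)$ whose coordinates are layer functions is a sigmoid RNN. Indeed, take one neuron per summand, so that $z_t$ is linear in $h_t$. The value $z_0$ is supplied by extra neurons with no bias and no incoming weights. We describe all networks in this form.

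## 4. Neural Network in Real Time

**Theorem 4.1.** For every stack machine and every set $F$ of its states, there is a sigmoid RNN with rational weights and a fixed rational initial state such that, on every input and at every time $t\ge1$, we have $o_t>0$ if the machine is in $F$ and $o_t<0$ otherwise.

We use two lemmas. The first replaces piecewise affine maps by rational ones. Logarithms in this section are in base 2 and act on each coordinate.

**Lemma 4.2.** Let $L$ be built from integer linear forms by sums, differences and maxima. There is a quotient $R$ of nonzero polynomials with nonnegative integer coefficients such that $\log R(X)=L(\log X)+O(1)$ for all positive $X$.

*Proof.* Replace linear forms by Laurent monomials, sums by products, differences by quotients and maxima by sums. Each maximum adds at most $1$ to the error, because $\max(A,B)\le A+B\le2\max(A,B)$ for positive $A,B$. ∎

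The second says that near the origin a tanh layer evaluates a polynomial selected by the input letter.

**Lemma 4.3.** Let $P_a$, for each letter $a$, be a rational homogeneous polynomial of even degree $d\ge2$. There is a layer function with rational weights that equals $\kappa P_a(z)+O(\|z\|^{d+2})$ on input letter $a$. Here $\kappa>0$ depends only on $d$.

*Proof.* By polarization, $P_a$ is a rational combination of powers $\ell^d$ of rational linear forms. Consider
$$\sum_{j=0}^d(-1)^j\binom dj\tanh\big(I_a+(d/2-j)\ell\big),$$
where $I_a$ is the indicator of the letter $a$. This is even in $\ell$. When $I_a=0$ it is also odd, so it vanishes. When $I_a=1$ it equals $\tanh^{(d)}(1)\ell^d+O(\ell^{d+2})$. The number $\tanh^{(d)}(1)$ is a nonzero integer polynomial evaluated at the transcendental number $\tanh1$, so it is nonzero. Correct its sign, and sum over the linear forms and the letters. ∎

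*Proof of Theorem 4.1.* Let $G\ge2\beta+1$ be an integer that clears the denominators in every $\Psi_a$. Write $V=E\cdot(1,v)$ with $E>0$. The map $V\mapsto GE\cdot(1,\Psi_a(v))$ has the form required by Lemma 4.2. Let $R_a$ be the corresponding rational map.

Suppose each coordinate of $X_t$ is within a factor $3$ of that of $R_{a_t}(X_{t-1})$. Write $\log X_t=E_t(1,v_t)$, starting from $v_0=\bar v_0$ and a large integer $E_0$. Then
$$E_t=GE_{t-1}+O(1),\qquad v_t=\Psi_{a_t}(v_{t-1})+O(1/E_t).$$
Hence $(2\beta)^tE_0\le E_t\le(G+1)^tE_0$, and Lemma 3.2 applies if $E_0$ is large. Thus $v_t$ is bounded, and the output coordinate of $X_t$ is above $1$ on $F$ and below $1$ off $F$.

Now pass to homogeneous coordinates $z=\delta\cdot(1,X)$. In these coordinates $R_a$ is given by nonzero homogeneous polynomials $P_a$ with nonnegative integer coefficients. Multiplying by a power of $\delta$, we may assume that they have a common even degree $d\ge G+2$. Lemma 4.3 gives a network with
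$$z_{t+1}=\kappa P_{a_{t+1}}(z_t)+O(\|z_t\|^{d+2}).$$
Start it at $z_0=\delta_0(1,X_0)$, with $\delta_0$ a small positive rational. Then $\|z_{t+1}\|\le\|z_t\|^{d-1}$, so
$$\log(1/\|z_t\|)\ge(G+1)^t\log(1/\|z_0\|).$$

Assume inductively that the vectors up to $z_t$ are positive and satisfy the factor-$3$ condition. Let $\rho_t$ be the ratio of the largest to the smallest coordinate of $z_t$. Then $\log\rho_t=O((G+1)^tE_0)$. Each coordinate of $P_a(z_t)$ is at least the $d$th power of the smallest coordinate of $z_t$. So the relative error in each coordinate of $z_{t+1}$ is $O(\|z_t\|^2\rho_t^d)$. For small $\delta_0$ this is below $1/2$ for all $t$, which continues the induction.

Take $o_t$ to be the output coordinate of $z_t$ minus its first coordinate. ∎

## 5. Neural Clocks and Gates

The output in Theorem 4.1 is doubly exponentially small in $t$. This section and the next prove the following theorem, in which the output has a constant margin.

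**Theorem 5.1.** For every multitape Turing machine $M$ and every $\varepsilon>0$, there are a sigmoid RNN with computable weights and no input lines, and an encoding $w\mapsto h_0(w)$, with the following properties.

1. If $M$ halts in $T$ steps on a word $w$ of length $n$, there is a time $t^*=O((T+n^2)^{1+\varepsilon})$ before which $|o_t|\le1/4$. From $t^*$ on, $o_t$ is within $1/4$ of $1$ if $M$ accepts, and within $1/4$ of $-1$ if $M$ rejects.
2. If $M$ does not halt, then $|o_t|\le1/4$ for all $t$.
3. The vector $h_0(w)$ is dyadic. One coordinate is a scaled base-8 expansion of $w$, and the others depend only on $n$.

The constants are chosen in the following order. The architecture comes first, including an integer $K\ge4$. Then comes a large $B$, and then a small $\eta>0$. Constants in $O(\eta)$ do not depend on $\eta$. All other asymptotic notation refers to a large integer $D$, which is held in the state and doubles from one *stage* of the simulation to the next.

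### 5.1 Finite control

**Lemma 5.2.** Let $f$ be smooth on a box around the origin, let $\pi(z)$ be a product of distinct coordinates (possibly empty), and let $S$ be a finite subset of the box. There is a layer function equal to $\pi\tilde f$, where $\|\tilde f-f\|_{C^1}\le\eta$ and $\tilde f=f$ on $S$. If $S$ and $f(S)$ are rational, the weights can be taken computable.

*Proof.* Layer functions are dense in $C^r$ on boxes, for every $r$ (Pinkus, 1999, Theorem 4.1). Approximate $\pi f$ by one with rational weights. For each coordinate $z_i$ of $\pi$, subtract from the approximant its restriction to $z_i=0$. The result is a layer function divisible by $\pi$, and the division costs one derivative per factor.

So the possible quotients $\tilde f$ form a subspace that is dense in $C^1$. Evaluation on $S$ is therefore onto. Fix functions in the subspace whose values on $S$ form a basis, and correct a sufficiently good approximant by solving a linear system. ∎

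Every finite automaton can now be implemented. Extend its transition function smoothly so that it is constant within distance $1/4$ of each Boolean point, and apply the lemma. The state stays within $\eta$ of the correct Boolean vector, and the update has Lipschitz constant $O(\eta)$ there.

### 5.2 The clocks

**Definition 5.3 (Clock).** A clock has two real coordinates $x,y$ and a finite state, which includes a direction and a pulse bit. Write $x\approx1$ for $x\in[1/2,2]$. The alternative will always be $x\in[0,1/4]$.

- In direction 0, set $(x,y)\leftarrow(8x,y/8)$. If $x\approx1$, instead set $(x,y)\leftarrow(1,y)$ and change direction.
- In direction 1, set $(x,y)\leftarrow(x/8^R,8y)$. If $y\approx1$, instead set $(x,y)\leftarrow(8x,1/8)$, change direction and emit a pulse.

A cycle that starts at $(8^{1-q},1/8)$ lasts $2q+1$ steps and replaces $q$ by $Rq$. We implement the rules by Lemma 5.2, with factor $\pi=x$ in the update of $x$ and $\pi=y$ in that of $y$. We require exactness at the Boolean points with $x=y=0$.

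There are $K$ ordinary clocks and one master clock. Clock $j$ has $q=jK!D$ and period
$$p_j=2jK!D+1.$$
A prime dividing both $p_i$ and $p_j$ would divide $j-i$, and hence $K!$, which is impossible. So the periods are pairwise coprime. A *$j$-tick* is a time at which clocks $1,\dots,j$ all pulse. By the Chinese remainder theorem, these occur every
$$P_j=p_1\cdots p_j=\Theta(D^j)$$
steps.

The master has $R=2^K$ and $q=CD^K\ge40P_K$ for a constant $C$. Its cycles are the stages. An ordinary clock uses $R=1$, except that it uses $R=2$ once after each master pulse. Thus $D$ doubles at each stage.

A *controller of order $j$* is a finite automaton that reads clocks $1,\dots,j$ and restarts at every $j$-tick. It can keep a very slow schedule, although every clock that drives it has period $O(D)$ and so settles quickly.

### 5.3 The gates

The outputs of a controller are accurate only to within $\eta$. A gate turns such an output $u$ into a signal that is extremely small when it is off.

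Fix a smooth concave function $s$ on $[0,2]$ with $s(0)=0$, $0\le s'\le2^{100B+2}$, and $s(\gamma)=1$ for $\gamma\ge2^{-100B}$. Implement the rule
$$\gamma\leftarrow\begin{cases}s(\gamma)&u\text{ on},\\2^{-B-1}\gamma&u\text{ off}\end{cases}\tag{1}$$
by Lemma 5.2, with factor $\pi=\gamma$.

A signal that has decayed for too long would be slow to recover, so we add a floor. For each $j\le K-3$, take two signals $\gamma',\gamma''$ obeying (1). A controller of order $j+1$ drives them in the pattern "$\gamma'$ on, neither, $\gamma''$ on, neither", advancing at each $j$-tick. Since $p_{j+1}\equiv1\pmod4$, there is one extra idle interval before each restart. Let $\varphi_j$ be updated to $\gamma'\gamma''$ times a factor between $\eta/2$ and $2\eta$, again by Lemma 5.2.

**Definition 5.4 (Gate).** A gate of order $j$ obeys (1) with $\tanh\varphi_j$ added. Whenever its control is switched on, the control stays on for at least $P_j$ steps.

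All signals obeying (1) start at $1$.

**Proposition 5.5.** Every gate always lies in $(0,1+O(\eta)]$. Between times $P_K$ and $20P_K$ of each stage, a gate of order $j$ has the following properties, where $m=P_j$.

1. Within $m/10$ steps of being switched on, it is *open*, meaning that it equals $1+O(\eta)$. Its values during the rise have sum $O(1)$.
2. At $t\ge1$ steps after being switched off, it is at most $2\cdot2^{-Bt}+2^{-Bm}$. After $m$ steps we call it *closed*.
3. If its controller has order $j'$, with $j<j'\le K-2$, it is within $2^{-\Omega(D^{K-1})}$ of an exactly $P_{j'}$-periodic signal satisfying 1 and 2. Identical copies of a gate and its controller give the same signal.

*Proof.* We first check that the clocks follow their rules. Let $\sigma$ be the distance of a clock's finite state from its intended Boolean value. Let $e$ be the master's pulse coordinate, taken as $0$ when the clock is the master itself. By exactness at $x=y=0$, the next value of $\sigma$ and the relative errors made in $x$ and $y$ are all
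$$O(\eta)(\sigma+x+y+|e|).$$
Over one cycle, the sums of $x$ and $y$ are geometric, and hence $O(1)$. So the master's errors sum to $O(\eta)$ per cycle, and $|e|$ sums to $O(1)$. The errors of an ordinary clock therefore also sum to $O(\eta)$ per cycle. Each of $x,y$ is reset once per cycle, so by induction both stay within a factor $1+O(\eta)$ of their intended values. The same estimate gives $|e_t|=O(2^{-t})$ for $t\le20P_K$, with $t$ counted from the start of the stage.

Next compare two trajectories of an ordinary clock with the same Boolean history, whose inputs $e$ differ by at most $\epsilon$. Let $d_x,d_y,d_s$ be their differences in $\ln x$, $\ln y$ and the finite state, and put
$$E=O(\eta)(xd_x+yd_y+d_s+\epsilon).$$
One step adds at most $E$ to $d_x$ and $d_y$, and leaves $d_s\le E$. A reset leaves the corresponding $d_x$ or $d_y$ at most $E$. Let $M_l$ be the largest difference in the $l$th cycle. Summing $E$ since the last reset gives
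$$M_l\le O(\eta)(M_l+M_{l-1}+p_j\epsilon),$$
and so $M_l\le M_{l-1}/2+p_j\epsilon$.

With $e=0$, compare a trajectory with its shift by one cycle. This shows that it converges to a periodic orbit. The actual trajectory is then within $2^{-\Omega(t/D)}$ of that orbit for $P_K/2\le t\le20P_K$. Controllers contract at every step, so they inherit this bound.

Now consider the floor. At the start of a stage its pattern is restored within $O(P_{j+1})$ steps, and its two signals recover within a further $O(P_{j+1})$ steps. From then on, neither is off for more than $4m$ steps, and one of them has always been off for at least $m$ steps. Hence
$$\Omega(\eta)\,2^{-9Bm}\le\varphi_j\le O(\eta)\,2^{-Bm}.$$
A gate that is switched on grows by a factor of at least $(1-O(\eta))2^{100B}$ per step until it opens. This gives 1 and 2. The general upper bound holds because $\varphi_j=O(\eta)$ at all times.

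Finally, the derivative of a gate's update with respect to $\gamma$ is at most $2^{-B}$ while it is off. It is at most $2^{100B+3}$ during the $m/10$ steps of a rise, and $O(\eta)$ during the following $9m/10$ steps or more. For small $\eta$, differences therefore decay exponentially, after a transient factor $2^{O(m)}$. Periodic forcing gives a unique periodic solution, and forcing errors are amplified by at most $2^{O(m)}$. Apply this first to the floor and then to the gate. Since $m=O(D^{K-3})$, we obtain 3. ∎

Until the last step of the proof of Theorem 5.1, we replace the gates by the periodic signals of part 3.

## 6. Neural Network with Hierarchical Stack Memory

We build registers in §6.1, repeatable subroutines in §6.2 and arithmetic in §6.3. The stack is defined in §6.4, and the Turing machine is simulated in §6.5. Although the network is real, we analyze it for small complex register values, because Cauchy's estimate will supply the derivative bounds we need. Gates are always real.

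### 6.1 Registers

Apply Lemma 5.2 with $\pi=\gamma y$ and a constant $f=1-O(\eta)$, and take the odd part in $y$. This gives a layer function
$$\Pi(\gamma,y)=\chi(\gamma)y+O(\gamma|y|^3),$$
with $0\le\chi(\gamma)\le\min(1,\gamma)$ for all gate values and $\chi=1-O(\eta)$ for an open gate.

**Definition 6.1 (Register).** A register of rate $\rho\in\{1/2,1,2\}$ has the update
$$x\leftarrow\tanh(\rho x)+\sum_g\Pi(\gamma_g,\,y_g-\rho x),$$
where each source $y_g$ is a linear combination of other signals. The rate is $1$ unless stated otherwise.

When its gates are closed, a register of rate $1$ holds its value. If the gates have order $j$ and $\mu=P_j$, the drift is $O(|x|^3+2^{-B\mu})$ per step.

A *copy* opens one gate for at least $\mu$ steps and then switches it off. A *ramp of length $\ell$* uses an intermediate register $x'$ of rate $\rho=2$ (up) or $\rho=1/2$ (down). A gate $\gamma_1$ connects the source $y$ to $x'$, and a gate $\gamma_2$ connects $x'$ to $x$. Both are first kept open for at least $\max(\ell,\mu)$ steps. Then $\gamma_1$ is switched off, and $\ell$ steps later so is $\gamma_2$. In an up ramp, $\gamma_1$ is on at all other times. In a down ramp, $\gamma_1$ stays off afterwards, and we require $\ell\le\mu$.

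**Lemma 6.2.** Consider a copy or ramp lasting at most $N=D^K$ steps, with $|y_t|\le Y$. Put $Z=2^{\ell+\mu/10}Y$ for an up ramp and $Z=Y$ otherwise, and assume $NZ^2=o(1)$. Assume that the registers start at size $o(1)$, and that all other terms in their updates are $O(2^{-B\max(\ell,\mu)})$ for $x'$ and $O(2^{-B\mu})$ for $x$. Once the last gate has closed,
$$x=\kappa\rho^\ell\big(\bar y+O(NYZ^2)\big)+O(2^{-4\mu}).$$
Here $\bar y$ is a weighted average of the $y_t$. The weights and the constant $\kappa\in[1/4,4]$ depend only on the gates. For a copy, $\kappa\rho^\ell$ is replaced by $1$.

*Proof.* The linear part of an update is $x\leftarrow\rho(1-\chi)x+\chi y$, which has nonnegative coefficients. So the linear response is a weighted average of the $y_t$, multiplied by the response to the constant source $1$.

For a copy, that response is $1$ up to $O(\eta)^\mu$. For a ramp with perfect switches it would be $\rho^{\ell-1}$. The tails in Proposition 5.5(2) change it by a relative amount $O(\sum_{t\ge1}2^t2^{-Bt})$, the floors by $o(1)$, and the imperfect opening by $O(\eta)$. This gives $\kappa\in[1/4,4]$.

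In an up ramp, $x'$ keeps doubling for at most $\mu/10$ extra steps before $\gamma_1$ reopens. So once the initial values have died out, all signals are $O(Z)$, up to the additive errors. At each step the cubic terms are $O(Z^2)$ relative to the linear response to the constant source $Y$. Summing gives the first error term. The initial values are multiplied by $O(\eta)^{\max(\ell,\mu)}$. They and the remaining terms are amplified by at most $N2^{\ell+\mu/10}$, which gives the second. ∎

### 6.2 Repeatable blocks

We need to be able to erase registers. Let $G(\gamma,x)$ be an update with $G(\gamma,0)=0$, where $x$ lists the data signals on which it depends. Let $\omega$ be a new gate, called a *wipe*. Take a layer function $U$ that is $\eta$-close in $C^1$ to $(1-\omega)G$, and replace $G$ by
$$G(\gamma,x)+U(\omega,\gamma,x)-U(0,\gamma,x)-U(\omega,\gamma,0)+U(0,\gamma,0).$$
This changes $G$ by $O(\omega\|x\|)$, and leaves it exactly unchanged when $\omega=0$. When $\omega$ is open and $x$ is small, the Jacobian in $x$ is $O(\eta)$. Nested wipes are added one at a time, from the inside out.

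**Definition 6.3 (Block).** A block of order $j$, with $m=P_j$, is a set of registers whose internal gates have controllers of order at most $j+1$. A run begins at a $(j+1)$-tick and lasts at most $Qm$ steps, for a constant $Q$. Two wipes of order $j$ act on all its registers.

- The *internal* wipe is open between runs and during the first $2m$ steps of a run. Work begins once it has closed.
- The *external* wipe belongs to the caller. It is switched off at the start of a run that the caller wants, and on again after the internal wipe has reopened.

The *nominal run* starts from zero at step $m$, with the external wipe and the wipes of all enclosing blocks set to $0$.

By periodicity, the nominal run is the same function of its input signals at every starting time, and in every copy of the block.

A run is *tame* if all its data signals are $o(1)$. Wipes are switched only while the registers are holding, decaying, following a source or already wiped. The values of a wipe during a transition have sum $O(1)$, so a transition enlarges signals by at most a constant factor. Thus wipes preserve tameness, and a block that is not being called stays tame.

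**Lemma 6.4.** If the nominal run on the given input signals is tame, then from step $2m$ on the actual run is within $2^{-4m}$ of it.

*Proof.* Between steps $m$ and $2m$, the internal wipe contracts the difference by $O(\eta)$ per step. The outside wipes are closed, so the difference at step $2m$ is $O(2^{-Bm})$. On tame states the update has a Lipschitz constant $C_0$ that is independent of $B$ and $\eta$. The difference therefore stays $O(mC_0^{Qm}2^{-Bm})$, which suffices for large $B$. ∎

### 6.3 Arithmetic

Fix large integers $a$ and $k$, with $k$ even. For $0\le i\le k+1$ put
$$j_i=(a+7)i+4,\qquad m_i=P_{j_i},\qquad K=j_{k+1}+3.$$
At level $i$, a quantity is *negligible* if it is $2^{-\Omega(m_i)}$. It remains negligible when multiplied by $2^{o(m_i)}$.

A *level-$i$ machine* consists of finitely many registers, gates of order $j_i$, and blocks of order $j_i$. It sits inside a block of order $j_{i+1}$, whose controller runs its program. Let $\kappa_i2^{m_i}$ be the gain of the up ramp used for products below, and put $u_i=2^{-m_i}/\kappa_i$. A signal $x$ represents the *value* $x/u_i$. All values used will have size $2^{o(m_i)}$. There are three kinds of instruction.

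**Linear combination.** This is a copy.

**Product.** Put $f(s)=(\tanh(1+s)+\tanh(1-s))/\tanh''(1)$. Then
$$\tfrac14\big(f(y+z)-f(y-z)\big)=yz+O(|y|^4+|z|^4).$$
A block computes this signal, passes it through an up ramp of length $m_i$, and holds the result while the caller copies it. The choice of $u_i$ makes the resulting value the product of the two values.

By Lemmas 6.2 and 6.4, these two instructions are tame and have error $O(2^{-m_i})$ in value. This includes the drift of the registers that are holding.

**Call.** For $i\ge1$, a call block contains a level-$(i-1)$ machine. Its inputs are the values $(1,v)$. They pass through parallel up ramps of length $m_i-m_{i-1}$, with common gates of order $j_{i-1}$. The controller times this by releasing the ramps at the first $j_{i-1}$-tick after a $j_i$-tick and sampling at the next $j_i$-tick. The inner machine receives $\theta(1,v)$ with $\theta\in[1/64,64]$. It divides by $\theta$, runs its program and holds the result $(1,y)$. This returns through down ramps of the same length, with gates of order $j_i$. The caller copies it and divides by the first component.

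It remains to supply loops and division. Write $j=j_i$. One instruction is executed per $(j+1)$-tick. There are three kinds of loop.

- A *short loop* runs its body once per $(j+2)$-tick between two consecutive $(j+3)$-ticks. It has $p_{j+3}=\Theta(D)$ iterations.
- A *medium loop* does the same with orders $j+4$ and $j+5$. Its body may contain short loops.
- A *long loop* uses orders $j+6$ and $j+6+a$. It has $r_i=\Theta(D^a)$ iterations, and its body may contain the other loops.

Every body fits in its allotted time for large $D$. A whole program takes $O(P_{j+a+6})=o(m_{i+1})$ steps, so it fits in the enclosing block. The controllers do not depend on $D$.

Short loops provide the following operations with negligible error.

- *The constant 1.* Starting from $y=\theta/64$, iterate $y\leftarrow2y-y^2$. This squares $1-y$.
- *Division.* Starting from $y=1/64$, iterate $y\leftarrow y(2-\theta y)$. This squares $1-\theta y$.
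- *Rounding.* Iterate $y\leftarrow3y^2-2y^3$. On the complex discs of radius $1/5$ about $0$ and $1$, this converges quadratically to the center.
- *The constants $2^{\pm p^b}$*, where $p=p_{j+3}$ and $b<j$. Raise $2^{\pm1}$ to the power $p$, and do so $b$ times in all.

By Lemma 6.2, the transfers in a call change arguments and results of size $O(1)$ only by amounts that are negligible *at the lower level*. At the caller's level these errors are far from negligible. The next subsection removes their effect.

### 6.4 The stack

Let $\Gamma_0=\{0,1\}$ and $\Gamma_i=\Gamma_{i-1}^{r_i}$. A symbol of $\Gamma_i$ is thus a word of
$$s_i=r_1\cdots r_i=\Theta(D^{ai})$$
bits. We will define codes $c_i(\sigma)$ for $\sigma\in\Gamma_i$, with $|c_i|\le2$. A bit is its own code. For $i<k$, put
$$\lambda_i=2^{-p^{(a+2)i+1}},$$
where $p$ is the number of iterations in a short loop at level $i+1$. Errors that are negligible at level $i$ are much smaller than $\lambda_i^4$.

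A function of finitely many bits and $\Gamma_i$-symbols is *realized at level $i$* if a tame level-$i$ program maps all complex arguments within $\sqrt{\lambda_i}$ of their codes to results within $\lambda_i^4$ of the correct codes. We need two basic functions: the identity $\mathrm{Id}_i$ on $\Gamma_i$, and $\mathrm{Unit}_i$, which maps a bit $b$ to $b0\cdots0$. At level $0$ every Boolean function is realized, by rounding the arguments and evaluating a multilinear polynomial.

**Definition 6.5 (Stack program).** A stack program over $\Gamma_i$ has finitely many bits, symbol variables and stacks. It may push, pop, test for emptiness, perform Boolean operations and apply functions realized at level $i$. Any instruction may be conditional on a bit. The program is a sequence of instructions and of non-nested loops with $r_{i+1}$ iterations. Popping an empty stack returns the blank symbol $\mathrm{Unit}_i(0)$. Arguments in $\Gamma_{i+1}$ arrive as stacks, and results are built on initially empty stacks.

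**Proposition 6.6.** Suppose $\mathrm{Id}_i$ and $\mathrm{Unit}_i$ are realized at level $i$. Then level-$(i+1)$ machines execute every stack program over $\Gamma_i$ correctly. If $i+1<k$, there is a single code $c_{i+1}$ for which every function computed by such a program is realized at level $i+1$.

We first prove two lemmas. In both, $\lambda=\lambda_i$, and "negligible" refers to level $i+1$. The first says that a call to the identity makes a repeatable error.

**Lemma 6.7.** There is a function $\Phi$, holomorphic on the discs $|X-c_i(\sigma)|\le8\lambda$, such that every call to $\mathrm{Id}_i$ on such an $X$ returns $\Phi(X)$ up to a negligible error. Moreover $|\Phi(X)-c_i(\sigma)|\le\lambda^3$. On the discs of radius $6\lambda$, we have $|\Phi'|\le\lambda^2$ and $|\Phi''|\le\lambda$.

*Proof.* Consider the nominal run of the call block. Allow its two input values to be arbitrary complex sequences within $10\lambda$ of $(1,c_i(\sigma))$. By Lemma 6.2, the inner machine obtains an argument within $O(\lambda)$ of $c_i(\sigma)$. So the run is tame. Its two output values are bounded, the first is bounded away from zero, and their ratio is within $\lambda^3$ of $c_i(\sigma)$.

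At a fixed moment of the final hold, these outputs are holomorphic functions of the input sequence, being finite compositions of layer functions. Let $\Phi(X)$ be their ratio for the constant input $(1,X)$.

In an actual call, the input sequence differs negligibly from $(1,X)$. By Cauchy's estimate, this difference is amplified by $O(1/\lambda)$, so it remains negligible. The drift during the hold, the final copy and division, and the error in Lemma 6.4 are negligible too. The derivative bounds are Cauchy's estimates for $\Phi-c_i(\sigma)$. ∎

**Definition 6.8 (Stack code).** The empty stack has code $0$. If the stack $S$ has code $\langle S\rangle$, then $\langle\sigma S\rangle$ is the solution of
$$X=\Phi(X)+\lambda\langle S\rangle,\qquad|X-c_i(\sigma)|\le4\lambda.\tag{2}$$
We take $c_{i+1}$ to be this code on stacks of height $r_{i+1}$.

For $|Y|\le3$, the map $X\mapsto\Phi(X)+\lambda Y$ is a contraction of the disc in (2). So it has a unique fixed point, which is $2\lambda$-Lipschitz in $Y$. All codes have modulus at most $1+4\sum_l\lambda_l\le2$.

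Popping is now immediate. The value $\Phi(X)$ approximates the top symbol, and $(X-\Phi(X))/\lambda$ is the code of the rest. Pushing means solving (2). Simple iteration would need about $r_{i+1}$ calls or more, which would cancel the gain from grouping symbols. Newton's method needs far fewer. Put
$$\tau=2^{-p^{(a+2)(i+1)+2}},$$
and note that $1/\tau=2^{o(m_{i+1})}$.

**Lemma 6.9.** Given $X_0$ within $2\lambda^3$ of $c_i(\sigma)$ and $|Y|\le3$, a medium loop computes the solution $X^*$ of $X=\Phi(X)+\lambda Y$ to within $\tau$.

*Proof.* Let $g(X)=X-\Phi(X)-\lambda Y$. Iterate
$$X\leftarrow X-\frac{g(X)}{d},\qquad d=\frac{g(X+\tau)-g(X)}{\tau}.$$
Each iteration takes two calls and one division by a number close to $1$.

Let $e=|X-X^*|$, which is initially at most $2\lambda^3+\lambda^3+3\lambda$. We have $g(X)=(X-X^*)\bar d$, where $\bar d$ is the mean of $g'$ on the segment from $X^*$ to $X$. Lemma 6.7 gives $|d-\bar d|\le\lambda(e+\tau)$ up to a negligible term. The new error is therefore at most $e(e+\tau)$ plus a negligible term. The iterates stay in the disc of radius $5\lambda$, and $e$ falls below $\tau$ within $O(\log D)$ iterations and stays there. The loop has $\Theta(D)$ iterations. ∎

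*Proof of Proposition 6.6.* Write $r=r_{i+1}$. Represent a stack by its code and by the number $8^{-\text{height}}$. Rounding the latter tests for emptiness. For an argument stack, a long loop supplies $8^{-r}$. Errors in these numbers grow by at most $8^{O(r)}$, so they stay negligible.

Symbol variables are initially blank. Each one holds the result of a call, and so is within $2\lambda^3$ of its code. Bits are rounded after every operation. A conditional instruction is always computed, in scratch registers, and is then committed by $x\leftarrow bx_{\rm new}+(1-b)x$. When the stack being popped is empty, we use the same selection to pass the blank symbol to $\Phi$ and to keep the stack at $0$. Thus every call has valid arguments.

Each stack operation multiplies the error in that stack's code by at most $2/\lambda$ and adds at most $2\tau$. Neither bound depends on the error in the symbol being pushed, because that symbol only starts the Newton iteration. There are $O(r)$ operations, and
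$$\log\lambda^{-O(r)}=O(D^{(a+2)(i+1)-1}).$$
By comparison,
$$\log\frac1{\lambda_{i+1}}=\Theta(D^{(a+2)(i+1)+1}),\qquad\log\frac1\tau=\Theta(D^{(a+2)(i+1)+2}).$$
So an argument stack always has error at most $\lambda^{-O(r)}\sqrt{\lambda_{i+1}}\ll\lambda$, and every pop is valid. An initially empty stack has error at most $\lambda^{-O(r)}\tau$, which is much smaller than both $\lambda$ and $\lambda_{i+1}^4$. ∎

The function $\mathrm{Id}_{i+1}$ is computed by reversing a stack twice, and $\mathrm{Unit}_{i+1}$ by pushing blanks and replacing the top one. So the hypothesis of the proposition holds for all $i<k$. By the same induction, the OR of the bits of a symbol is realized at each of these levels.

### 6.5 The Turing machine

Encode a tape cell by a fixed number of bits, one of which marks the head, with the blank encoded by zeros. An *$i$-segment* consists of $s_i$ consecutive cells and is stored as a tuple of $\Gamma_i$-symbols.

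The function $\mathrm{Step}_i$ takes a state and, for each tape, three adjacent $i$-segments with the head in the middle one. It returns the state and the segments $s_i$ steps later. The heads cannot leave these segments in that time.

**Lemma 6.10.** $\mathrm{Step}_i$ is realized at level $i$ for all $i<k$.

*Proof.* $\mathrm{Step}_0$ is a Boolean function. For the inductive step, write $r=r_{i+1}$. Each tape window consists of $3r$ segments of level $i$. Place the first $r$ on a left stack and the rest on a right stack. Move segments to the left stack until the marked one is on top of the right stack, using OR to detect the mark.

Now repeat the following $r$ times. For each tape, pop one segment from the left and two from the right. Apply $\mathrm{Step}_i$. Push the results back so that the marked segment is again on top of the right stack.

Before each application, the marked segment has index between $2$ and $3r-1$, so both neighbors exist. Finally, move everything to one stack and distribute it onto three empty stacks, reversing where needed. This is a stack program, so Proposition 6.6 applies. ∎

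*Proof of Theorem 5.1.* **The top level.** The level-$k$ machine starts with blank tapes, marks the heads with $\mathrm{Unit}_{k-1}(1)$, and runs the main loop of Lemma 6.10. Empty stacks supply blank segments. This simulates $s_k=\Theta(D^{ak})$ steps. The result is $1$, $-1$ or $0$, for accept, reject or no answer. It is a difference of rounded bits, so its error is $O(2^{-m_k})$.

This machine sits in a block of order $K-3$. A finite automaton keeps that block's external wipe open from time $0$, except for one run in each stage. It requests this run after the clocks have doubled and two further $K$-ticks have passed. The run thus falls in the window of Proposition 5.5, and the irregular ticks at the start of a stage do no harm.

**The input.** Modify $M$ so that it first receives a self-delimiting binary code $b_1\cdots b_{n'}$ of $w$, with $n'=O(n)$. It receives the bits through a one-bit buffer in its state, and idles while it waits for one. Put
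$$\xi=\sum_l b_l8^{1-l},\qquad\delta=8^{-n'}.$$
Three signals outside all blocks start at $(c,c\delta,c\delta\xi)$, where $c$ is a small dyadic constant. Each is updated by
$$x\leftarrow\tfrac12\big(\tanh(g+x)-\tanh(g-x)\big)=x\operatorname{sech}^2(g)\,(1+O(x^2)),$$
where $g\leftarrow\tanh g$ and $g_0=1$.

From $\coth^2g=g^{-2}+2/3+O(g^2)$ we get $g_t^{-2}=2t/3+O(\log t)$. So each signal decays like $t^{-3/2}$, and its accumulated nonlinear factor is $1+O(x_0^2)$ for all time.

At the start of each run, parallel down ramps of length $m_k$ bring the three signals into the level-$k$ machine. The first arrives with a value of at least $D^{-O(1)}$, which is enough to generate the constant $1$ in a short loop. The other two arrive as a pair $(\theta,X)$ with
$$2^{-O(n+\log D)}\le\theta\le1,\qquad X/\theta=\xi+O(c^2\delta^2)+2^{-\Omega(m_k)}.$$

Let $\iota=k/2$, and start the clocks at the least sufficiently large $D=D_0$ with
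$$D^{a\iota-1}\ge n.$$
Pass the pair $(\theta,X)$ as an extra argument and result of $\mathrm{Step}_i$ for $i\ge\iota$. Each pass adds an error that is negligible at level $\iota$. Since $n=o(m_\iota)$, these errors remain negligible after amplification by $2^{O(n+\log D)}$.

Add the following to the main loop of $\mathrm{Step}_\iota$, using a bit passed down from the top to select between the two cases.

- During the first top-level iteration, multiply $(\theta,X)$ by $2-\theta$. This happens $s_{k-1}/s_{\iota-1}=\Omega(nD)$ times, which brings $\theta$ to $1$ and $X$ to $\xi+O(c^2\delta^2)$, up to negligible errors.
- Afterwards, whenever the machine wants a bit, round $X$ to a bit $b$, deliver it, and set $X\leftarrow8(X-b)$.

In iterations that deliver no bit, the rounding is applied to $0$. The exact tail of the expansion is within $1/7$ of the next bit, and the error is amplified by at most $8^{n'}$. For small $c$, every rounding is therefore valid and correct. The input is delivered within $2s_{k-1}$ simulated steps. So the run finds the answer as soon as $D^{ak}$ exceeds a constant multiple of $T+n$.

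**The output.** A register of rate $2$ normally follows the result through an open gate of order $j_k$. At the end of the run the gate is switched off for $m_k+10$ steps, and the register is then read.

If the result is $\pm1$, the register starts with magnitude at least $2^{-m_k}/5$. Since $\tanh2x\ge2x(1-4x^2/3)$ for $x\ge0$, it reaches magnitude at least $1/2$ with the correct sign. If the result is $0$, it starts at $O(2^{-2m_k})$ and stays $o(1)$ until the gate reopens.

A final three-state automaton moves permanently from $0$ to $\pm1$ when it reads a magnitude of at least $1/2$. We construct it last, on a box containing the whole range of that register. Its state is $o_t$.

**The actual gates.** We have used the periodic gate signals so far. The actual ones differ from them by $2^{-\Omega(D^{K-1})}$. The top block runs for $O(D^{K-3})$ steps, and the network is globally Lipschitz on real states. So the actual trajectory stays within $2^{-\Omega(D^{K-1})}$ of the one we analyzed, and the output is the same.

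**The running time.** A stage lasts $O(D^K)$ steps and $D$ doubles, so the last stage dominates. In that stage
$$D=O\big(D_0+(T+n)^{1/(ak)}\big),$$
and hence $D^{ak-2}=O(T+n^2)$. The total time is $O((T+n^2)^{K/(ak-2)})$. Since
$$\frac K{ak-2}=\frac{(k+1)(a+7)+7}{ak-2}\longrightarrow1$$
as $a$ and $k$ grow, the theorem follows. ∎

## 7. Discussion and Complexity

The network in Theorem 5.1 is Lipschitz and has a constant output margin. Its first $t$ outputs therefore keep their meaning when weights and activations are rounded to $O(t)$ bits, as in Siegelmann and Sontag (1994). For $T\ge n^2$, both its time and its precision are within a factor $O(T^\varepsilon)$ of those of the saturated-linear simulation. The weights are computable, so they hide no advice. The number of neurons depends only on $M$ and $\varepsilon$, and a universal $M$ gives a universal network.

Theorem 4.1 has no slowdown and needs only rational weights, but it uses exponentially many bits of precision. Neither network tolerates noise of a fixed size. No finite sigmoid network can do so while recognizing a non-regular language (Maass and Orponen, 1998), so tolerance of fixed-size errors remains the advantage of an external stack.

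We have not shown that real time and a constant margin can be achieved together. We also do not know whether the term $n^2$, which pays for unpacking the input, can be removed.

## 8. Conclusion

A finite RNN with the standard sigmoid needs neither an exactly linear activation nor an external memory to simulate Turing machines efficiently. With a sign readout, it simulates every deterministic multi-stack machine step for step. With a constant margin, it simulates $T$ steps in time $O((T+n^2)^{1+\varepsilon})$. The second result comes from defining the stack code by equation (2), in terms of the network's own repeatable error.
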